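# The Sample Cost of Stopping at the First Unanimous Vote of Conditionally Independent Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential testing of two hypotheses by $m\ge2$ observers who vote repeatedly and stop at the first unanimous ballot. For $m=2$ this is the stopping rule of the consensus algorithms of Raghavan and Baras. We assume that the observations are independent given the hypothesis, that the log-likelihood ratios have exponential moments, and that each vote depends only on the voter's own observations. The last assumption is no restriction when $m=2$. With both error probabilities at most $e^{-L}$ and at most $r$ ballots per sample, we prove that the least expected sample size is
$$\frac{L}{\Gamma}-\kappa\sqrt L+\Theta\Big(\big(L^{(m-2)/2}/r\big)^{1/(m-1)}\Big)+O(\log L),$$
with explicit $\Gamma$ and $\kappa$ for each hypothesis. The lower bound covers arbitrary randomized voting rules, and local likelihood ratio tests attain it. It follows that: (i) $\Gamma$ is always below the centralized sequential rate; (ii) if each observer's two Kullback–Leibler divergences are equal, the rule costs, to first order, exactly the weakest observer; (iii) in the first example of Raghavan and Baras, no tuning of their consensus algorithms saves more than $O(\log L)$ samples over the better observer working alone.

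## I. Introduction

### A. Motivation

Raghavan and Baras [1] consider two observers who seek the true hypothesis without pooling their observations. In their Algorithm-2, each observer announces the outcome of a local likelihood ratio test after every sample, and sampling ends when the announcements coincide. Their Algorithms 3 and 4 add a second exchange, in which each observer revises its decision in view of the decisions it has received.

Under conditional independence, [1] shows that the optimized exponent of agreement on the wrong hypothesis is at least the centralized fixed-sample exponent $R_c^*$. The algorithms are sequential, however, and in the simulations of [1] they trail the centralized sequential probability ratio test (SPRT). The decay rates of Algorithms 3 and 4 are left open there.

This raises three questions. (i) Can better local rules close the gap, or is the gap caused by the stopping rule? (ii) What changes when more observers take part? (iii) How much is gained by additional exchanges between samples?

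### B. Literature Survey

In [2], [3], sensors send quantized messages to a decision maker, and local likelihood ratio tests are shown to be optimal under conditional independence. In the centralized sequential problem, the SPRT minimizes the expected sample size under both hypotheses [4].

In [5], each sensor reports 0, 1 or "undecided", and the fusion center stops when all sensors report the same hypothesis. This test matches the SPRT to first order. Apart from [1], it is the work closest to this paper. Our lower bound shows that its third symbol cannot be dropped while its stopping rule is kept. In [6], asymptotic optimality is obtained from one-bit messages that the fusion center accumulates. In [7], it is obtained by averaging real-valued statistics over a network.

In [8], [9], each agent makes one final decision, and rules such as "fastest" and "majority" are compared. In [10], the optimal type-II exponent is found for sequential testing over a zero-rate link. A square-root term governed by the mean of a Gaussian maximum is familiar from multihypothesis testing [11], and Lemma IV.2 below is an expansion of that kind.

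None of these works gives a lower bound that accounts for the rule of stopping at the first unanimous binary vote.

### C. Problem Description

We keep the stopping rule of [1] and optimize the votes. They may be any functions of the local observations, may vary with time, and may be randomized. The objective is the best trade-off between error probability and expected stopping time, which is the curve plotted in the simulations of [1].

## II. Problem Formulation and Contributions

### A. Problem Set Up

1. The state of nature is $H\in\{0,1\}$, and $\mathbb P_h,\mathbb E_h$ refer to $H=h$. There are $m\ge2$ observers. At iteration $n\ge1$, Observer $i$ collects $Y_n^i$, which takes values in an arbitrary measurable space. Under $\mathbb P_h$ all observations are independent, and $Y_n^i$ has law $f_h^i$.
2. The laws $f_0^i\ne f_1^i$ are mutually absolutely continuous. The log-likelihood ratio $\ell_i=\log(df_1^i/df_0^i)$ satisfies $\mathbb E_he^{a|\ell_i|}<\infty$ for some $a>0$ and both $h$. Finite alphabets and Gaussian shifts are included. Logarithms are natural.
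3. At each iteration an ordered list of at most $r$ *ballots* is held. The value $r=\infty$ permits any finite number. In a ballot of iteration $n$, Observer $i$ casts a vote $V^i(Y_1^i,\dots,Y_n^i)\in\{0,1\}$. Different ballots may use different functions.
4. The observers stop at the first ballot in which all votes are equal. Its iteration is $\tau$, and the common vote is the decision $\hat H$. If there is no such ballot, $\tau=\infty$.
5. A *protocol* is a schedule of ballots. It may be drawn at random, independently of $H$ and of the observations. This covers private coins, shared coins and a preceding learning phase.

**Remark 1.** For $m=2$, nothing is gained by letting a vote depend on the other observer's earlier votes. Until the observers stop, those votes are the complements of one's own. Substituting the complements recursively gives a protocol as above with the same $\tau$ and $\hat H$. The real-valued message in Algorithm-4 of [1] is a function of the sender's earlier votes, so it is covered as well. Thus Algorithms 2, 3 and 4 of [1], with any thresholds, are protocols with $r\le2$.

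### B. Problem

**Problem 1.** Call a protocol *$L$-reliable* if $\mathbb P_0(\hat H=1)\le e^{-L}$ and $\mathbb P_1(\hat H=0)\le e^{-L}$. For large $L$, find the infimum $N_h(L,r)$ of $\mathbb E_h\tau$ over $L$-reliable protocols with at most $r$ ballots per iteration.

### C. Contributions

For a vector $x$, write $x^{-j}=\sum_{i\ne j}x_i$. Let
$$I_{h,i}=\mathbb D_{KL}(f_h^i\|f_{1-h}^i),\qquad \sigma_{h,i}^2=\operatorname{Var}_h\ell_i,\qquad C_{h,i}(s)=-\log\int (f_h^i)^{1-s}(f_{1-h}^i)^s.$$
The first-order rate is
$$\Gamma_h=\max_j\ \max_{0\le s\le1}\big\{sI_h^{-j}+C_{h,j}(s)\big\}.\tag{1}$$
Let $s_{h,j}$ be the unique inner maximizer and $J_h$ the set of maximizing $j$. With independent standard normal variables $\zeta_i$, put
$$Z_h=\max_{j\in J_h}\ s_{h,j}\sum_{i\ne j}\sigma_{h,i}\zeta_i,\qquad \kappa_h=\Gamma_h^{-3/2}\,\mathbb EZ_h.\tag{2}$$
Finally, let
$$\Phi_h(L)=\frac L{\Gamma_h}-\kappa_h\sqrt L,\qquad \Delta=\Big(\frac{L^{(m-2)/2}}r\Big)^{1/(m-1)},$$
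with $\Delta=0$ for $r=\infty$. Theorems IV.6 and IV.7 show that
$$c\Delta-K\log L\ \le\ N_h(L,r)-\Phi_h(L)\ \le\ K\Delta+K\log L.\tag{3}$$
Here and below, $L\ge L_0$. The positive constants $c,K,L_0$ depend only on $m$ and the laws $f_h^i$, and may change from line to line. In particular, they do not depend on $r$.

Thus extra ballots affect neither of the first two terms. For $m\ge3$ and one ballot per sample, the third term has exact order $L^{(m-2)/(2m-2)}$.

One deterministic protocol meets the upper bound for both $h$. Hence, for fixed positive priors $p_h$ and average error at most $e^{-L}$, the least expected stopping time is $p_0\Phi_0+p_1\Phi_1$, with a remainder as in (3).

### D. Key Ideas of The Paper

- A ballot that can accept hypothesis 1 also accepts hypothesis 0 whenever all votes are reversed. Somebody must make that reversal unlikely under $H=1$. Convexity shows that this duty is best given to a single observer, whom we call the *guard*. The guard is the index $j$ in (1).
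- The error constraints do not apply to a ballot in isolation, because earlier ballots may pre-empt it. We therefore deform the law of the data toward $\mathbb P_0$ while keeping one chosen ballot unanimous with probability at least $2^{-m}$. The deformation resembles the mountain-climbing argument [12].
- A single ballot has essentially one threshold per observer. It can stop promptly only if $m-1$ independent sums are all near their thresholds. This produces $\Delta$.

## III. Algorithms

### A. The Stopping Statistic

The problem is symmetric under exchanging the labels 0 and 1. We therefore work with $h=1$ and omit this subscript. Thus $C_i(s)=-\log\mathbb E_1e^{-s\ell_i}$. This function is smooth on a neighborhood of $[0,1]$, and for some $v>0$,
$$C_i(0)=C_i(1)=0,\quad C_i'(0)=I_i,\quad C_i'(1)=-I_{0,i},\quad C_i''\le-v\ \text{ on }[0,1].\tag{4}$$

Let $S_n^i=\sum_{k\le n}\ell_i(Y_k^i)$. For a given $n$, define
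$$B_i(\lambda)=\max_{0\le s\le1}\{nC_i(s)-s\lambda\},\qquad A_i(\lambda)=B_i(\lambda)+\lambda.$$
Both functions are nonnegative and 1-Lipschitz, and $B_i$ is nonincreasing. The maximizer is $s=1$ when $\lambda\le-nI_{0,i}$. Chernoff's bound gives
$$\mathbb P_1(S_n^i\le\lambda)\le e^{-B_i(\lambda)},\qquad \mathbb P_0(S_n^i\ge\lambda)\le e^{-A_i(\lambda)}\le e^{-\lambda}.\tag{5}$$

The statistic that governs the problem is $G_n=g_n(S_n^1,\dots,S_n^m)$, where
$$g_n(x)=\max_jB_j(-x^{-j})=\max_j\max_{0\le s\le1}\{sx^{-j}+nC_j(s)\}.$$
Let $T(y)=\inf\{n\ge1:G_n\ge y\}$. We also fix the horizon
$$M=\lceil2L/c_*\rceil,\qquad c_*=\min_iC_i(1/2).$$
The number $c_*$ is the same for both hypotheses, and $c_*<\Gamma_h$.

### B. Algorithm-A: Guarded Ballots

We may assume $r\le L^{m/2}$, since reducing $r$ to $\lfloor L^{m/2}\rfloor$ leaves $\Delta\le1$. Put $y=L+\log(2rM)$. Let $\theta_j(n)$ be the least $\theta$ with $B_j(-\theta)\ge y$ at iteration $n$. It is nonincreasing in $n$, because $C_j\ge0$. Moreover, $G_n\ge y$ if and only if $S_n^{-j}\ge\theta_j(n)$ for some $j$.

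A ballot of type $(1,j)$ at iteration $n$ is formed as follows.

1. Let $j'$ be the least index other than $j$. For $i\notin\{j,j'\}$, set $x_i=nI_i+\sqrt L\,\xi_i$, where the $\xi_i$ are independent standard Cauchy variables.
2. Set $x_j=-\theta_j(n)$, and choose $x_{j'}$ so that $\sum_ix_i=0$.
3. Observer $i$ votes 1 if $S_n^i\ge x_i$, and 0 otherwise.

Type $(0,j)$ is defined by exchanging the labels 0 and 1.

At each iteration $n\le M$, the algorithm holds $r$ independently drawn ballots, with types uniform over the $2m$ possibilities. At each later iteration it holds one ballot with all thresholds zero. For $m=2$ and $r=1$, this is Algorithm-2 of [1] with time-varying reciprocal thresholds, up to the treatment of ties.

### C. Algorithm-B: Open Ballots

This algorithm lies outside the class of Section II-A, because its votes depend on the earlier votes of others. It shows that the restriction in item 3 matters when $m\ge3$. It implements a variant of Mei's test [5].

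Let $m\ge3$ and $w_{h,i}=I_{h,i}/\sum_kI_{h,k}$. Observer $i$ is *convinced of 1* from the first time that $S_n^i\ge w_{1,i}L$. It is *convinced of 0* from the first time that $S_n^i\le-w_{0,i}L$.

1. One ballot is held per iteration, cycling through the $2m$ pairs $(h,i)$.
2. In ballot $(h,i)$, Observer $i$ votes 1 exactly when it is convinced of $h$. One other observer votes 0 and the rest vote 1, so the ballot is not unanimous.
3. Once the record shows that all observers are convinced of the same $h$, they all vote $h$.

## IV. Analysis

Subsection A collects the tools. Subsections B and C prove the lower bound, D and E analyze the two algorithms, and F compares the rates.

### A. Preliminaries

The next two lemmas are proved in the Appendix. Let $P_h^i$ be the law of the first $n$ observations of Observer $i$ under $H=h$.

**Lemma IV.1.** *For all $i$, $n\ge1$ and $\lambda\in\mathbb R$, there is a probability measure $Q_\lambda^i$ with*
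$$Q_\lambda^i\le K\sqrt n\,e^{A_i(\lambda)}P_0^i\qquad\text{and}\qquad Q_\lambda^i\le K\sqrt n\,e^{B_i(\lambda)}P_1^i.$$

**Lemma IV.2.** *Let $y=L+O(\log L)$ and $T=T(y)$. Then $\mathbb E_1T=\Phi(L)+O(\log L)$ and $\mathbb E_1(T-M)^+=O(1)$. There is also a constant $u$ such that $\mathbb P_1(|T-L/\Gamma|\le u\sqrt L)\ge0.9$.*

By Bernstein's inequality and a union bound, the following event $\mathcal E$ has $\mathbb P_1$-probability $1-O(L^{-2})$:
$$|S_{n+k}^i-S_n^i-kI_i|\le K\big(\sqrt{k\log L}+\log L\big)\quad\text{for all }i\text{ and }0\le n<n+k\le M.\tag{6}$$

### B. Lower Bound: What a Unanimous Ballot Requires

In this subsection the protocol is deterministic and $L$-reliable, and $n\le M$ is fixed. Let $F_h$ be the set of values of the data up to iteration $n$ for which $\tau\le n$ and $\hat H=h$. Then
$$\mathbb P_0(F_1)\le e^{-L},\qquad\mathbb P_1(F_0)\le e^{-L}.\tag{7}$$
Data on which a ballot of iteration $n$ is unanimous belong to $F_0\cup F_1$. We cannot say to which set, since an earlier ballot may have decided the other way.

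Fix a ballot $(V^i)$ of iteration $n$, a vector $x\in\mathbb R^m$, and probability measures $Q_*^i$ with $Q_*^i(V^i=1)=1$. The *chain* of Observer $i$ is
$$Q_*^i,\quad Q^i_{\lfloor x_i\rfloor},\quad Q^i_{\lfloor x_i\rfloor-1},\quad\dots,$$
ending at the first integer index that is at most $-nI_{0,i}$. The *label* of $Q_*^i$ is $x_i$, and that of $Q_\lambda^i$ is $\lambda$. Consecutive labels differ by at most 1.

**Lemma IV.3.** *Suppose that, for some number $b$, every product $Q$ of one member of each chain, with labels $\lambda_1,\dots,\lambda_m$, satisfies*
$$Q(F_1)\le\exp\Big(\sum_iA_i(\lambda_i)-b\Big),\qquad Q(F_0)\le\exp\Big(\sum_iB_i(\lambda_i)-b\Big).\tag{8}$$
*Then $g_n(x)+\sum_iB_i(x_i)\ge b-3m$.*

*Proof.* **Step 1: a walk through the chains.** Color each member of chain $i$ by a value that $V^i$ takes with probability at least $1/2$ under that member. Start at the first members, which all have color 1.

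As long as no chain is at its last member, move as follows. If some observer can advance one place without changing color, advance that observer. Otherwise, advance all observers, which reverses all the colors.

The current members always share a color. So under each product $Q$ that is visited, the ballot is unanimous with probability at least $2^{-m}$. Consequently $Q(F_h)\ge2^{-m-1}$ for at least one $h$. We then say that $Q$ *supports* $h$.

**Step 2: choice of a point on the walk.** If the first product supports 0, then (8) gives $\sum_iB_i(x_i)\ge b-3m$. Since $g_n\ge0$, we are done.

Otherwise, take the last product in the initial run of products that support 1, and let $\lambda_i\le x_i$ be its labels. By (8),
$$\sum_iA_i(\lambda_i)\ge b-3m.\tag{9}$$
There are two cases.

- (a) The walk ends here. Then $\lambda_i\le-nI_{0,i}$ for some $i$.
- (b) The next product supports 0. Then (8) and the Lipschitz property give $\sum_iB_i(\lambda_i)\ge b-(m+1)\log2-m\ge b-3m$.

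**Step 3: reduction to one guard.** Let $t_i$ be the maximizer in $B_i(\lambda_i)$, and let $s=t_j=\max_it_i$. In case (a) we have $s=1$. So in both cases, using (9),
$$b-3m\le\sum_i\big[sA_i(\lambda_i)+(1-s)B_i(\lambda_i)\big]=\sum_i\big[B_i(\lambda_i)+s\lambda_i\big].$$
The term with $i=j$ equals $nC_j(s)$. For $i\ne j$,
$$B_i(x_i)\ge nC_i(t_i)-t_ix_i=B_i(\lambda_i)-t_i(x_i-\lambda_i)\ge B_i(\lambda_i)-s(x_i-\lambda_i),$$
so the $i$th term is at most $B_i(x_i)+sx_i$. Summing gives
$$b-3m\le sx^{-j}+nC_j(s)+\sum_{i\ne j}B_i(x_i)\le g_n(x)+\sum_iB_i(x_i).\qquad\blacksquare$$

We apply the lemma twice, with a constant $K_1$ large enough for both applications. The first application uses no union bound over ballots, so it covers $r=\infty$.

**Proposition IV.4.** $\ \mathbb P_1(\tau=n,\ \hat H=1,\ G_n<L-K_1\log L)\le KL^{-3}$.

*Proof.* Take $U\subseteq\{1,\dots,m\}$ and integers $\lambda_i$, for $i\notin U$, with $|\lambda_i|\le L^2+1$. Form the random product measure $Q$ whose $i$th factor is the point mass at $(Y_1^i,\dots,Y_n^i)$ for $i\in U$, and $Q_{\lambda_i}^i$ otherwise. A change of measure in the coordinates of $U$, Lemma IV.1 and (7) give
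$$\mathbb E_1\Big[e^{-\sum_{i\in U}S_n^i}\,Q(F_1)\Big]\le(K\sqrt n)^m\exp\Big(\sum_{i\notin U}A_i(\lambda_i)-L\Big),$$
$$\mathbb E_1\big[Q(F_0)\big]\le(K\sqrt n)^m\exp\Big(\sum_{i\notin U}B_i(\lambda_i)-L\Big).$$

There are $O(L^{2m})$ choices of $(U,\lambda)$. By Markov's inequality, outside an event of probability $O(L^{-3})$, each of these random variables is at most $L^{2m+3}$ times the stated bound on its mean.

Outside a further event of probability $O(L^{-3})$, we have $|S_n^i|\le L^2$ and $B_i(S_n^i)\le3\log L$ for all $i$. The first bound follows from Chebyshev's inequality. The second follows from (5), which implies $\mathbb P_1(B_i(S_n^i)\ge z)\le e^{-z}$ for $z>0$.

Consider data outside these events with $\tau=n$ and $\hat H=1$. Apply Lemma IV.3 to the stopping ballot, with $x_i=S_n^i$ and with $Q_*^i$ the point mass at the data of Observer $i$. All integer labels lie in the range treated above. Since $A_i(x_i)\ge x_i$ and $B_i(x_i)\ge0$, condition (8) holds with $b=L-K\log L$. Hence $G_n\ge b-3m-3m\log L$. ∎

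The second application attaches deterministic thresholds to each ballot.

**Proposition IV.5.** *Let $\rho=L^{-m}$, and let $E$ be the event that all votes in a given ballot of iteration $n$ equal 1. If $\mathbb P_1(E)>2\rho$, there is a nonrandom $x\in\mathbb R^m$ such that*
$$\max_ix_i\le KL,\qquad g_n(x)\ge L-K_1\log L,\qquad\mathbb P_1(E,\ S_n^i<x_i\text{ for some }i)\le m\rho.$$

*Proof.* Let $x_i$ be the least number with $\mathbb P_1(V^i=1,S_n^i\le x_i)\ge\rho$. Then $\mathbb P_1(V^i=1,S_n^i<x_i)\le\rho$, which gives the third claim. It also gives $\mathbb P_1(S_n^i\ge x_i)\ge\rho$. Hence $\rho\le e^{-ax_i}(\mathbb E_1e^{a\ell_i})^n$, which gives the first claim.

Let $Q_*^i$ be $P_1^i$ conditioned on $\{V^i=1,S_n^i\le x_i\}$. Then $Q_*^i\le\rho^{-1}P_1^i$ and $Q_*^i\le\rho^{-1}e^{x_i}P_0^i$. Together with Lemma IV.1 and (7), this gives (8) with $b=L-K\log L$. By (5), $B_i(x_i)\le\log(1/\rho)$. Lemma IV.3 now gives the second claim. ∎

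### C. Lower Bound: Expected Stopping Time

**Theorem IV.6.** *Under the assumptions of Section II-A, every $L$-reliable protocol with at most $r$ ballots per iteration, $1\le r\le\infty$, satisfies*
$$\mathbb E_h\tau\ge\Phi_h(L)+c\Delta-K\log L,\qquad h=0,1.$$

*Proof.* **Step 1: randomization.** By Markov's inequality, a randomized $L$-reliable protocol draws an $(L-\log L)$-reliable schedule with probability at least $1-2/L$. Replacing $L$ by $L-\log L$ changes $\Phi$ by $O(\log L)$ and $\Delta$ by a factor of at most 2. The factor $1-2/L$ costs $O(1)$. It therefore suffices to treat deterministic protocols.

**Step 2: the first two terms.** Let $y=L-K_1\log L$ and $T=T(y)$. If $\tau<T$, then $G_\tau<y$. Summing Proposition IV.4 over $n\le M$ and adding the error probability gives
$$\mathbb P_1(\tau<T,\ \tau\le M)=O(L^{-2}).\tag{10}$$
Thus $\mathbb E_1(T-\tau)^+\le M\cdot O(L^{-2})+\mathbb E_1(T-M)^+=O(1)$. By Lemma IV.2,
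$$\mathbb E_1\tau\ge\Phi(L)-K\log L+\mathbb E_1(\tau-T)^+.\tag{11}$$

**Step 3: the third term.** Let $\delta=\eta\Delta$, where $\eta\in(0,1)$ will be chosen below. The constants in this step do not depend on $\eta$. If $\delta<\log L$, then (11) already suffices. So assume $\delta\ge\log L$, which implies $r\le L^{(m-2)/2}$.

With probability at least $0.9-o(1)$, the event $\mathcal E$ holds, $|T-L/\Gamma|\le u\sqrt L$, $\tau\ge T$, and no wrong decision is made. Suppose that, in addition, $\tau\le T+\delta$. Then $\tau$ lies in the window
$$\mathcal W=\{n:|n-L/\Gamma|\le(u+1)\sqrt L\}\subseteq\{1,\dots,M\}.$$
On $\mathcal E$ we have $|G_{n+k}-G_n|\le K(k+\log L)$ whenever $n+k\le M$. Since $G_{T-1}<y$, it follows that $G_\tau\le y+K\delta$.

Fix a ballot of an iteration $n\in\mathcal W$, and let $E$ be as in Proposition IV.5. We claim that
$$\mathbb P_1(E,\ G_n\le y+K\delta)\le m\rho+K(\delta/\sqrt L)^{m-1}.\tag{12}$$
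This is immediate if $\mathbb P_1(E)\le2\rho$. Otherwise take $x$ from the proposition, and let $(j,s)$ attain $g_n(x)$. Since $C_j(s)\le sI_j$,
$$y\le s(x^{-j}+nI_j)\le sKL,$$
so $s\ge c$. Moreover,
$$G_n\ge y+s\sum_{i\ne j}(S_n^i-x_i).$$
Hence, if $S_n^i\ge x_i$ for all $i$ and $G_n\le y+K\delta$, each of the $m-1$ independent sums with $i\ne j$ lies in a fixed interval of length $O(\delta)$. By the Berry–Esseen theorem, each does so with probability $O(\delta/\sqrt L)$. This proves (12).

The window contains $O(r\sqrt L)$ ballots, and $r\sqrt L\,(\Delta/\sqrt L)^{m-1}=1$. Summing (12) gives
$$\mathbb P_1(\tau\le T+\delta)\le0.1+o(1)+K\eta^{m-1}.$$
For a small fixed $\eta$ this is at most $1/2$. Then $\mathbb E_1(\tau-T)^+\ge\eta\Delta/2$, and (11) completes the proof. ∎

### D. Algorithm-A: Error Probability and Stopping Time

**Theorem IV.7.** *Under the assumptions of Section II-A, every realization of the schedule of Algorithm-A is $L$-reliable. Some realization satisfies*
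$$\mathbb E_h\tau\le\Phi_h(L)+K(\Delta+\log L)\qquad\text{for both }h=0,1.$$

*Proof.* **Error probability.** For a ballot of type $(1,j)$, (5) and $x^{-j}=-x_j$ give
$$\mathbb P_1(\text{all vote }0)\le e^{-B_j(x_j)},\qquad\mathbb P_0(\text{all vote }1)\le e^{-x^{-j}-A_j(x_j)}=e^{-B_j(x_j)}.$$
Both bounds are at most $e^{-y}$, and type $(0,j)$ is symmetric. The first $M$ iterations therefore contribute at most $rMe^{-y}=e^{-L}/2$ to each error.

At an iteration $n>M$, each vote is wrong with probability at most $e^{-nc_*}$. These iterations contribute $O(e^{-2L})$, so the schedule is $L$-reliable. The same estimate gives $\mathbb P_h(\tau>n)\le me^{-nc_*}$ for $n>M$, and hence $\mathbb E_h(\tau-M)^+=O(1)$.

**Stopping time.** Let $T=T(y)$ and $z=\Delta+\log L$, so that $z\le\sqrt L$. Put
$$R=1+L^{-1/2}\max_{i,\ n\le M}|S_n^i-nI_i|.$$
Doob's maximal inequality gives $\mathbb E_1R^{2m}=O(1)$.

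Let $\mathcal E'$ be the event that $\mathcal E$ holds and that $S_n^j\ge-\theta_j(n)$ for all $j$ and $n\le M$. By (5), $\mathbb P_1(\mathcal E')=1-O(L^{-2})$.

Condition on observations in $\mathcal E'$, and choose $j$ with $S_T^{-j}\ge\theta_j(T)$. By (6) and the monotonicity of $\theta_j$,
$$S_n^{-j}\ge\theta_j(n)+mz\qquad\text{for }T+Kz\le n\le M.$$
At such an iteration, consider a ballot of type $(1,j)$ with $x_i\in[S_n^i-z,S_n^i]$ for every $i\notin\{j,j'\}$. Those observers vote 1. Observer $j$ votes 1 by the definition of $\mathcal E'$. Observer $j'$ votes 1 because $S_n^{j'}-x_{j'}\ge mz-(m-2)z>0$.

The Cauchy density is at least $1/(2\pi R^2)$ on $[-R,R]$. So each ballot in this range is of the required form, independently of the others, with probability at least
$$p=\frac1{2m}\Big(\frac z{2\pi R^2\sqrt L}\Big)^{m-2}.$$
The conditional mean of $\min(\tau,M)$ is therefore at most $T+Kz+2+1/(rp)$, and
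$$\frac1{rp}\le KR^{2m}\frac{\Delta^{m-1}}{z^{m-2}}\le KR^{2m}z.$$
The complement of $\mathcal E'$ contributes $O(ML^{-2})$. Lemma IV.2 now gives the asserted bound on average over the schedule. The same holds for $h=0$.

**A deterministic schedule.** By Theorem IV.6, the two quantities $\mathbb E_h[\tau\mid\text{schedule}]-\Phi_h(L)+K\log L$ are nonnegative for every schedule. Their sum has mean $O(z)$. Hence both are $O(z)$ for some schedule. ∎

### E. Algorithm-B: Error Probability and Stopping Time

**Proposition IV.8.** *For $m\ge3$, Algorithm-B has both error probabilities at most $e^{-L}$, and $\mathbb E_h\tau\le L/\sum_iI_{h,i}+O(\sqrt L)$.*

*Proof.* Under $\mathbb P_0$, $e^{S_n^i}$ is a nonnegative martingale with mean one. So Observer $i$ is ever convinced of 1 with probability at most $e^{-w_{1,i}L}$. By independence, $\mathbb P_0(\hat H=1)\le e^{-L}$.

Put $n_*=L/\sum_iI_i$. If Observer $i$ is not convinced of 1 at a time $n>n_*$, then $S_n^i-nI_i<-(n-n_*)I_i$. Summing Bernstein's bound over $n$ and $i$ shows that, under $\mathbb P_1$, the time at which all are convinced of 1 has mean at most $n_*+O(\sqrt L)$. The algorithm stops within $2m+1$ further iterations. The other hypothesis is symmetric. ∎

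### F. Comparison of Rates

The centralized fixed-sample exponent is the Chernoff information $R_c^*=\max_s\sum_iC_{h,i}(s)$. The centralized SPRT needs $L/\sum_iI_{h,i}+O(1)$ samples on average. Let
$$\bar I_h=\sum_iI_{h,i}-\min_iI_{h,i}$$
be its rate when the weakest observer is removed.

**Corollary IV.9.** *Under the assumptions of Section II-A:*

*(i) $R_c^*<\Gamma_h<\sum_iI_{h,i}$.*

*(ii) $\kappa_h=0$ if $|J_h|=1$, and $\kappa_h>0$ otherwise.*

*(iii) If $\max_jI_{1-h,j}\le\bar I_h$, then $J_h$ is the set of observers with least $I_{h,j}$, and*
$$\Gamma_h=\bar I_h,\qquad\kappa_h=\bar I_h^{-3/2}\ \mathbb E\max_{j\in J_h}\sigma_{h,j}\zeta_j.$$
*The condition holds whenever $I_{0,i}=I_{1,i}$ for all $i$.*

*Proof.* (i) By (4), $C_i(s)<sI_i$ for $s\in(0,1]$. The maxima defining $R_c^*$ and $\Gamma$ are both attained at positive $s$, and the two inequalities follow.

(ii) Since every $s_j$ and every $\sigma_i$ is positive, the centered Gaussian variables in (2) are pairwise distinct. Their maximum has positive mean exactly when there are at least two of them.

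(iii) For $s<1$, (4) gives $sI^{-j}+C_j(s)<sI^{-j}+(1-s)I_{0,j}\le\bar I$. At $s=1$ the value is $I^{-j}$, which equals $\bar I$ exactly for the weakest observers. Hence $Z=\sum_i\sigma_i\zeta_i-\min_{j\in J}\sigma_j\zeta_j$, and the formula for $\kappa$ follows by symmetry. The last assertion holds because $\max_jI_j\le\bar I$ for $m\ge2$. ∎

## V. Numerical Examples

The numbers in this section are evaluations of the formulas above.

### A. The First Example of Raghavan and Baras

In Table 1 of [1] the observers are conditionally independent, with the following marginals. Divergences are in nats.

| Observer | $f_0^i$ | $f_1^i$ | $I_{0,i}$ | $I_{1,i}$ |
|---|---|---|---|---|
| 1 | (0.2, 0.3, 0.5) | (0.45, 0.25, 0.3) | 0.1479 | 0.1661 |
| 2 | (0.1, 0.25, 0.35, 0.3) | (0.4, 0.3, 0.2, 0.1) | 0.3412 | 0.3874 |

For $h=1$, Corollary IV.9(iii) gives $\Gamma_1=I_{1,2}$ and $J_1=\{1\}$.

For $h=0$, the choice $j=1$ in (1) gives $I_{0,2}$, because $I_{0,2}\ge I_{1,1}$. The choice $j=2$ gives less than $0.27$, because $C_{0,2}(s)\le\min\{sI_{0,2},(1-s)I_{1,2}\}$. So $\Gamma_0=I_{0,2}$ and $J_0=\{1\}$. For both hypotheses and every $r$,
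$$N_h(L,r)=L/I_{h,2}+O(\log L).$$

Observer 2 attains $L/I_{h,2}+O(1)$ with an SPRT of its own. By Remark 1, Algorithms 2, 3 and 4 of [1] can improve on this by at most $O(\log L)$ samples, whatever their thresholds. The best protocol asymptotically needs about 43% more samples than the centralized SPRT, under either hypothesis.

### B. Identical Gaussian Observers

Let $f_h^i=\mathcal N(h,1)$, so that $I_{h,i}=1/2$ and $\sigma_{h,i}=1$. Then $\Gamma_h=(m-1)/2$ and $\kappa_h=(2/(m-1))^{3/2}\,\mathbb E\max_{j\le m}\zeta_j$. With one ballot per sample we obtain the following values, where the coefficients of $\sqrt L$ are rounded.

| $m$ | Centralized SPRT | Best protocol |
|---|---|---|
| 2 | $L+O(1)$ | $2L-1.596\sqrt L+O(\log L)$ |
| 3 | $2L/3+O(1)$ | $L-0.846\sqrt L+\Theta(L^{1/4})$ |
| 4 | $L/2+O(1)$ | $2L/3-0.560\sqrt L+\Theta(L^{1/3})$ |

To first order, $m$ voting observers perform like $m-1$ observers who pool their data. The square-root saving arises because the role of guard can fall to whichever observer has drawn the least favorable data.

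## VI. Conclusion and Future Work

For conditionally independent observers who vote on their own data, we determined the first two terms of the optimal expected sample size. We also determined the order of the cost of limiting the number of ballots, up to an additive $O(\log L)$. Under conditional independence, the gap between the consensus algorithms of [1] and the SPRT cannot be closed by any choice of votes. A third symbol closes it to first order [5]. For three or more observers, so does access to earlier votes.

We have not found the constant in front of $\Delta$, nor decided whether the logarithmic remainder is necessary. The proofs do not cover dependent observations, because the walk in Lemma IV.3 uses product measures. Our bounds concern error probability against expected stopping time, and they do not evaluate the fixed-sample exponent of Algorithm-3 of [1] for given thresholds.

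## VII. Appendix

### A. Results on Sums of Independent Variables

Let $X_1,X_2,\dots$ be i.i.d. with mean zero, variance $\sigma^2>0$ and $\mathbb Ee^{a|X_1|}<\infty$ for some $a>0$. Put $\Sigma_n=X_1+\dots+X_n$. We use the following results, in which $c$ and $K$ depend only on the law of $X_1$.

- *Bernstein's inequality* [13]. For $z>0$, $\mathbb P(|\Sigma_n|\ge z)\le2\exp(-c\min\{z^2/n,z\})$.
- *Berry–Esseen theorem* [13]. The distribution function of $\Sigma_n/(\sigma\sqrt n)$ differs from the standard normal one by at most $\mathbb E|X_1|^3/(\sigma^3\sqrt n)$.
- *Strong approximation* [14]. The sums can be coupled with a standard Brownian motion $\beta$ so that, for all $n$ and $z>0$,
$$\mathbb P\Big(\max_{k\le n}|\Sigma_k-\sigma\beta_k|>K\log n+z\Big)\le Ke^{-cz}.$$

### B. Proof of Lemma IV.1

Write $S=S_n^i$. Define
$$Q_\lambda^i=q^{-1}\min(P_1^i,e^\lambda P_0^i),\qquad q=\mathbb E_1\min(1,e^{\lambda-S}).$$
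Both assertions follow once we show that $q\ge e^{-B_i(\lambda)}/(K\sqrt n)$.

Let $s$ be the maximizer in $B_i(\lambda)$, and let $d\tilde P=e^{-sS+nC_i(s)}dP_1^i$. Under $\tilde P$, the variable $S$ is an i.i.d. sum with mean $\mu=nC_i'(s)$, and
$$q=e^{-B_i(\lambda)}\ \tilde{\mathbb E}\min\big\{e^{s(S-\lambda)},e^{-(1-s)(S-\lambda)}\big\}.$$
Optimality of $s$ gives $\mu=\lambda$ if $0<s<1$, $\mu\le\lambda$ if $s=0$, and $\mu\ge\lambda$ if $s=1$. In each case the minimum is at least $e^{-|S-\mu|}$.

Uniformly in $s\in[0,1]$, the variance of one summand is bounded away from zero and its third absolute moment is bounded. The Berry–Esseen theorem therefore gives constants $k,n_0$ such that $\tilde P(|S-\mu|\le k)\ge n^{-1/2}$ for $n\ge n_0$. Hence $\tilde{\mathbb E}e^{-|S-\mu|}\ge e^{-k}n^{-1/2}$ for these $n$. For $n<n_0$, Jensen's inequality bounds this expectation below by a positive constant. ∎

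### C. Proof of Lemma IV.2

All probabilities are under $\mathbb P_1$. Put $\gamma_j(s)=sI^{-j}+C_j(s)$ and $W_n^j=S_n^{-j}-nI^{-j}$. Then
$$G_n=\max_{j,s}\{n\gamma_j(s)+sW_n^j\},\qquad|G_n-n\Gamma|\le\max_j|W_n^j|.\tag{13}$$

**Tails.** For $n\ge M$ we have $y\le\frac34n\Gamma$. By (13) and Bernstein's inequality, $\mathbb P_1(G_n<y)\le Ke^{-cn}$. This gives $\mathbb E_1(T-M)^+=O(1)$.

By (13) and Kolmogorov's inequality, $\max_{n\le M}|G_n-n\Gamma|\le K\sqrt L$ with probability at least $0.9$. On this event $|T-L/\Gamma|\le u\sqrt L$ for a suitable constant $u$.

**Reduction to fixed times.** If $(j,s)$ attains $G_T$, then $G_{T+k}\ge y+s(S_{T+k}^{-j}-S_T^{-j})$. By the strong Markov property, the expected number of times $n>T$ with $G_n<y$ is at most $\sum_j\sum_{k\ge1}\mathbb P_1(S_k^{-j}<0)$. This is a finite constant. Thus
$$\mathbb E_1T=\sum_{n\ge1}\mathbb P_1(G_n<y)+O(1).\tag{14}$$

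**Gaussian approximation.** By (4) and the optimality of $s_j$ on $[0,1]$, we have $\gamma_j(s)\le\gamma_j(s_j)-\frac v2(s-s_j)^2$. Therefore
$$0\le\max_s\{n\gamma_j(s)+sW_n^j\}-n\gamma_j(s_j)-s_jW_n^j\le\frac{(W_n^j)^2}{2vn}.$$
On $\mathcal E$, $|W_n^j|\le K\sqrt{L\log L}$ for $n\le M$. For $L/(2\Gamma)\le n\le M$, the right side above is then $O(\log L)$, and no $j\notin J$ attains the maximum in (13).

Apply the strong approximation independently to each observer, obtaining Brownian motions $\beta^i$. Set
$$Z^{(n)}=n^{-1/2}\max_{j\in J}\ s_j\sum_{i\ne j}\sigma_i\beta_n^i,$$
which has the law of $Z$. With probability $1-O(L^{-2})$,
$$|G_n-n\Gamma-\sqrt n\,Z^{(n)}|\le K\log L\qquad\text{for }L/(2\Gamma)\le n\le M.$$
On the same event, both $G_n$ and $n\Gamma+\sqrt n\,Z^{(n)}$ are below $3L/4$ for all smaller $n$. For $n>M$, the probability that either is below $y+K\log L$ is exponentially small in $n$.

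Define $\nu(w)=\sum_{n\ge1}\mathbb P(n\Gamma+\sqrt n\,Z<w)$. The preceding estimates and (14) give
$$\nu(y-K\log L)-O(1)\le\mathbb E_1T\le\nu(y+K\log L)+O(1).$$

**Evaluation.** For $w>0$, the number of integers $n\ge1$ with $n\Gamma+\sqrt n\,Z<w$ is within 1 of
$$\Big(\frac{\sqrt{Z^2+4\Gamma w}-Z}{2\Gamma}\Big)^2=\frac w\Gamma-\frac{Z\sqrt w}{\Gamma^{3/2}}+O(Z^2).$$
Taking expectations gives $\nu(w)=\Phi(w)+O(1)$. Since $\Phi(y\pm K\log L)=\Phi(L)+O(\log L)$, the lemma follows. ∎
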